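\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bL}{\mathbf L}
\newcommand{\bX}{\mathbf X}
\newcommand{\bI}{\mathbf I}
\newcommand{\soft}{\operatorname{soft}}

\title{Sharp Stability of $\ell_p$-Regularized Stochastic Learning for GCN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCN) can be trained with an $\ell_p$ penalty, $1<p\le2$, to interpolate between sparse and dense weights. Liu, Wei, Lv and Li (2023) bounded the uniform stability of a proximal SGD for this problem by a quantity that is exponential in the number $T$ of iterations. We determine the worst-case stability of their algorithm within a factor of two, for every sample size $n$, horizon $T$ and dimension, under a standard restriction on the step size. The answer is the mean of an explicit scalar Markov chain. For a constant step size and $p<2$, it has order $1/n$, $\log(1+\min\{T,n\})/n$ or $\min\{1,T/n\}$, according as the curvature of the penalty is above, at or below an explicit threshold. For small steps we also find the critical regularization weight as a function of $p$ and of the top eigenvalue of the filtered features. The proofs rest on writing the $\ell_p$ proximal operator as a mixture of soft-thresholding operators.
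\end{abstract}

\section{Introduction}
A graph convolutional network (GCN) \cite{kipf} predicts the label of a node from features that a graph filter has aggregated over its neighborhood. Uniform stability \cite{be} measures how much such a predictor can change when one training example changes. It is a natural tool for understanding how the filter and the training algorithm jointly affect generalization. Verma and Zhang \cite{vz} applied it to a single-layer GCN trained by stochastic gradient descent (SGD).

Liu, Wei, Lv and Li \cite{liu} added the penalty $\lambda\|\bw\|_p^p$, $1<p\le2$, in order to quantify the cost of sparsity. They proposed a projected proximal SGD, and their main theorem states that its stability after $T$ steps on $n$ examples is at most
\begin{equation}\label{old}
a_\ell^2a_\sigma^2\lambda_G^{\max}\frac{\eta C_{p,\lambda}g_e}{n}
\sum_{k=1}^T\Big(C_{p,\lambda}\big(1+(a_\sigma^2+a_\ell)\eta g_e^2\big)\Big)^{k-1},
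\qquad C_{p,\lambda}=\frac{28\,(B/\lambda)^{(3-p)/p}}{p(p-1)\lambda_t}.
\end{equation}
The notation is recalled below. For $B=1$, $\lambda=10^{-3}$, $\eta\le1$ and $\lambda_t=\eta\lambda$, this expression grows by a factor of more than $4\cdot10^5$ per iteration. It does not tell us when a long run is stable. Since it has no matching lower bound, it also cannot establish that a small $p$ or a large filter harms stability.

This paper settles these questions in the worst case. Our contributions are as follows.
\begin{itemize}
\item We bound the stability by the mean of a scalar Markov chain, for arbitrary step sizes and every $p\in[1,2]$ (Theorem~\ref{upper}). In the explicit form of the bound, $C_{p,\lambda}$ is replaced by a number that is at most one, and every summand is capped.
\item We prove that this bound is optimal within a factor of two, simultaneously in all parameters, under a standard step-size restriction (Theorem~\ref{lower}). For $p=2$ with inactive projection it is exact.
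\item We evaluate the order of the bound (Theorem~\ref{rates}). Constant steps give three phases. Steps proportional to $1/t$ give a polynomial rate, which shows in particular that the nonconvex exponent of Hardt, Recht and Singer \cite{hrs} is optimal.
\item We show that, for small steps, the graph affects the stability threshold through the top eigenvalue $\Lambda$ of the second moment of the filtered features. The critical $\lambda$ is an explicit multiple of $\Lambda^{p/2}$ (Theorem~\ref{graph}).
\end{itemize}

\subsection{Additional Related Work}
\paragraph{Generalization Analysis for GNNs.}
The analysis of \cite{vz} has been extended to deep GCNs by Yang et al.\ \cite{yang}, and transductive bounds appear in \cite{cong,tang}. The constant-step stability bounds of \cite{vz,liu,yang} are exponential in $T$ and come without matching lower bounds.

\paragraph{Stability of SGD.}
We use the coupling of two runs introduced in \cite{hrs}. That paper also proves an $O(1/n)$ bound for strongly convex losses and observes that proximal steps are nonexpansive; see also \cite{leiying}. The $O(T/n)$ bound given by the probability of ever sampling the altered example is known \cite{hrs,lei}. So are the ideas of charging only the negative curvature \cite{rr}, of offsetting it by weight decay \cite{hrs,bao}, and of using data-dependent curvature \cite{kl}. For general dissipative nonconvex losses, the time-uniform bounds of Zhu et al.\ \cite{zhu} either require injected noise or do not vanish with $n$.

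Lower bounds are known for nonsmooth convex losses \cite{bassily}, for piecewise strongly convex losses \cite{park}, and for smooth losses built from quadratics \cite{zhang}. The last work is the closest to our Theorem~\ref{lower}. It treats SGD without a proximal step, and we compare with it in Remark~\ref{rem:hrs}. We know of no earlier characterization within an absolute constant for nonconvex losses and general step sizes.

\paragraph{Regularized Schemes.}
Wibisono et al.\ \cite{wib} derived stability of exact regularized minimizers from the strong convexity of $|x|^p$ on bounded sets, and \cite{liu} relies on the same fact. Xu et al.\ \cite{xu} proved that sparsity, in their sense, rules out uniform stability. A single strong convexity constant is too coarse for our purpose, so we use a nonlinear modulus of continuity of the proximal map.

\section{Preliminaries and Methodology}
Let $G$ be a graph with Laplacian $\bL$ and node features $\bx_j\in\RR^d$, which form the rows of $\bX$. Let $g(\bL)=(e_{kj})$ be a graph filter. We write $\lambda_G^{\max}$ for its operator norm, which is its largest absolute eigenvalue if the filter is symmetric. Unmarked norms of vectors are Euclidean, and $x_+=\max\{x,0\}$.

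The \emph{aggregated feature} of node $k$ is $\bu_k=\sum_je_{kj}\bx_j$. A single-layer GCN with activation $\sigma$ and weights $\bw$ predicts $\sigma(\bu_k^\top\bw)$ at that node. As in \cite{vz,liu}, an example is a labeled ego-graph, and altering one example leaves the others unchanged. We may therefore identify an example with a pair $\bz=(\bu,y)$. Throughout, $g_e>0$ is a bound on $\|\bu\|$. Given a loss $\ell$, put
\[
\phi_y(s)=\ell(y,\sigma(s)),\qquad L_\bz(\bw)=\phi_y(\bu^\top\bw).
\]

\subsection{Empirical Risk Minimization with $\ell_p$-Regularizer}
For a training set $D=(\bz_1,\dots,\bz_n)$ with $n\ge2$, the objective is
\[
\frac1n\sum_{k=1}^nL_{\bz_k}(\bw)+\lambda\|\bw\|_p^p,\qquad 1\le p\le2 .
\]
It is generally nonconvex because of $\sigma$. The derivative of the scalar penalty is denoted by
\[
H(x)=\lambda p\,x^{p-1},\qquad x>0 .
\]
The function $H$ is nondecreasing, and the curvature $H'$ is nonincreasing.

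\section{Regularized Stochastic Algorithm}
Let $\Pi$ be the projection onto the Euclidean ball of radius $M\in(0,\infty]$ about the origin. Given $\bw_0$, steps $\eta_t>0$ and weights $\lambda_t\ge0$, the algorithm draws independent uniform indices $i_t$ and computes, for $0\le t<T$,
\begin{equation}\label{alg}
\bv_t=\Pi\big(\bw_t-\eta_t\nabla L_{\bz_{i_t}}(\bw_t)\big),\qquad
\bw_{t+1}=\arg\min_\bw\Big\{\tfrac12\|\bw-\bv_t\|^2+\lambda_t\|\bw\|_p^p\Big\}.
\end{equation}
Its output is written $\bw_{D,T}$. The algorithm of \cite{liu} has $\eta_t=\eta$ and $M=(B/\lambda)^{1/p}$, where $B$ bounds the loss. Like that paper, we take the inner minimization to be exact. The choice $\lambda_t=\eta_t\lambda$ is the one that corresponds to the objective above.

\subsection{The Proximal Operator as a Mixture of Soft Thresholds}
The second step of \eqref{alg} acts on each coordinate separately. The next lemma controls it in every dimension by its behavior at the end of an interval.

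\begin{lem}\label{prox}
Let $1\le p\le2$, $\tau\ge0$ and $\rho>0$. Let $P(v)=\arg\min_w\{\frac12(w-v)^2+\tau|w|^p\}$ act on vectors coordinatewise, and put
\[
\Omega(x)=P(\rho)-P\big((\rho-x)_+\big),\qquad x\ge0 .
\]
If $\|\bv\|,\|\bv'\|\le\rho$, then
\[
\|P(\bv)\|\le P(\rho),\qquad \|P(\bv)-P(\bv')\|\le2\,\Omega\big(\|\bv-\bv'\|/2\big).
\]
The function $\Omega$ is concave and nondecreasing, and $0\le\Omega(x)\le cx$. Here $c=(1+\tau p(p-1)P(\rho)^{p-2})^{-1}$ if $p>1$, and $c=1$ if $p=1$.
\end{lem}

The proof is in Appendix~\ref{app:lem}. In particular the proximal map is Lipschitz, although the derivative of the penalty is not.

\section{Stability and Generalization Bounds}
Let $D^{\backslash i}$ be $D$ with its $i$-th example removed, and let $D^i$ be $D$ with that example replaced by another.

\begin{defn}
The uniform stability of \eqref{alg} after $T\ge1$ steps is
\[
\beta_n=\sup\big|\EE L_\bz(\bw_{D,T})-\EE L_\bz(\bw_{D',T})\big| .
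\]
The expectations are over the sampled indices. The supremum is over $D$, $\bz$, $i$ and $D'\in\{D^{\backslash i},D^i\}$.
\end{defn}
All our upper and lower bounds hold for removal and for replacement separately.

\begin{assumption}[Slope and curvature]\label{ass}
There are $a>0$ and $\kappa,b\ge0$ such that, for all $y$ and all $s>s'$,
\[
|\phi_y'(s)|\le a,\qquad -\kappa\le\frac{\phi_y'(s)-\phi_y'(s')}{s-s'}\le b .
\]
\end{assumption}
If the losses take values in a bounded interval $[0,B]$, our bounds make use of $B$. Otherwise we set $B=\infty$.

In \cite{liu}, the loss is bounded by $B$, convex, $a_\ell$-Lipschitz and $b_\ell$-smooth, and $\sigma$ is $a_\sigma$-Lipschitz and $b_\sigma$-smooth. Then $\phi_y''=(\ell'\circ\sigma)'\sigma'+(\ell'\circ\sigma)\sigma''$ almost everywhere, and the first term lies in $[0,b_\ell a_\sigma^2]$. Hence Assumption~\ref{ass} holds with
\begin{equation}\label{constants}
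a=a_\ell a_\sigma,\qquad \kappa=a_\ell b_\sigma,\qquad b=\kappa+b_\ell a_\sigma^2 .
\end{equation}

We now define the chain that governs stability. Put
\[
\Gamma=ag_e,\qquad h_t=\max\{\eta_t\kappa g_e^2,\ \eta_tbg_e^2-2\}.
\]
Let $P_t$ be the map of Lemma~\ref{prox} for $\tau=\lambda_t$. Starting from any $r_0\ge\|\bw_0\|$, define the radii
\[
\rho_t=\min\{M,\ r_t+\eta_t\Gamma\},\qquad r_{t+1}=P_t(\rho_t).
\]
Let $\Omega_t$ and $c_t\le1$ be given by Lemma~\ref{prox} for $(\tau,\rho)=(\lambda_t,\rho_t)$. Finally, let $\xi_0,\xi_1,\dots$ be independent Bernoulli variables of mean $1/n$, and set
\begin{equation}\label{chain}
S_0=0,\qquad S_{t+1}=\Omega_t(\widetilde S_t),\qquad
\widetilde S_t=\begin{cases}
S_t+\min\{h_tS_t,\ \eta_t\Gamma\},&\xi_t=0,\\
S_t+\eta_t\Gamma,&\xi_t=1.
\end{cases}
\end{equation}
Note that $0\le S_t\le r_t$.

\begin{thm}\label{upper}
Under Assumption~\ref{ass}, for all $1\le p\le2$, $\eta_t>0$, $\lambda_t\ge0$ and $M\in(0,\infty]$,
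\begin{equation}\label{main}
\beta_n\le\EE\min\{B,\,2\Gamma S_T\}
\le\frac1n\sum_{t=0}^{T-1}\min\Big\{B,\ 2\Gamma r_T,\ 2\Gamma^2\eta_tc_t\prod_{s=t+1}^{T-1}c_s(1+h_s)\Big\}.
\end{equation}
\end{thm}

All theorems are proved in Appendix~\ref{app:thm}.

\begin{remark}\label{rem:compare}
The derivation of \eqref{old} takes $b_\ell=b_\sigma=1$ and $g_e\le\lambda_G^{\max}$. With these conventions, $h_t\le(a_\sigma^2+a_\ell)\eta g_e^2$ and $c_t\le\min\{1,C_{p,\lambda}/(28M)\}$. The summand $t=T-k$ of \eqref{main} is therefore at most $2(28M)^{-k}$ times the $k$-th summand of \eqref{old}. This is an exponential gain whenever $\lambda\le B$. Remark~\ref{rem:false} explains why some restriction on $\lambda$ is needed in this comparison.
\end{remark}

\begin{remark}
The proof uses only that $L_\bz$ is $\Gamma$-Lipschitz and that the gradient step is $(1+h_t)$-Lipschitz on a ball containing the iterates. With the corresponding constants, Theorem~\ref{upper} also applies to smooth multilayer networks.
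\end{remark}

For the converse, we let the initial point range over a ball whose radius is fixed by the recursion for $r_t$.

\begin{assumption}[Stationary radius]\label{stat}
We have $1<p\le2$ and, for all $t$, $\lambda_t=\eta_t\lambda$, $\eta_t(b-\kappa)g_e^2\le2$ and $r_t=r>0$.
\end{assumption}
For $\lambda>0$ let $r_*=(\Gamma/(\lambda p))^{1/(p-1)}$, so that $H(r_*)=\Gamma$. On $[0,\infty)$, $P_t$ is the inverse of $x\mapsto x+\eta_tH(x)$. It follows that a stationary radius exists in each of these cases:
\begin{itemize}
\item constant steps, $\lambda>0$ and any $M$, with $r=\min\{r_*,P_0(M)\}$ (this covers the algorithm of \cite{liu});
\item $\lambda>0$ and arbitrary steps satisfying $r_*+\eta_t\Gamma\le M$, with $r=r_*$;
\item $\lambda=0$, $M<\infty$ and arbitrary steps, with $r=M$.
\end{itemize}
Under Assumption~\ref{stat}, put $\mu=H'(r)$ and $\theta=H(r)/\Gamma$. Then
\[
\rho_t=r+\eta_tH(r),\qquad h_t=\eta_t\kappa g_e^2,\qquad c_t=\frac1{1+\eta_t\mu},\qquad 0\le\theta\le1 .
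\]
If $r=r_*$, then $\theta=1$ and the projection is never active. In any fixed dimension $d\ge1$, let $\beta_n^*$ be the supremum of $\beta_n$ over all models satisfying Assumption~\ref{ass} with $\|\bu\|\le g_e$ and over all $\|\bw_0\|\le r$.

\begin{thm}\label{lower}
Let Assumption~\ref{stat} hold, and let $n\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(i)] We have
\[
\Gamma\,\EE S_T\le\beta_n^*\le2\Gamma\,\EE S_T .
\]
The right inequality is an equality if $p=2$ and $\theta=1$.
\item[(ii)] Let $\lambda>0$, and let $a,\kappa,b$ be given by \eqref{constants} for positive $a_\ell,b_\ell,a_\sigma,b_\sigma$. There are an affine loss and a bounded nondecreasing activation that satisfy the hypotheses of \cite{liu} with these constants and any $B\ge a^2/\kappa$, and for which, with $\bw_0=r\be_1$,
\[
\beta_n\ge\frac{\theta^2}{2}\,\EE\min\{a^2/\kappa,\ \Gamma S_T\}.
\]
\end{enumerate}
\end{thm}

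Thus, even within the narrower class of \cite{liu}, Theorem~\ref{upper} is optimal within a factor of four if $\theta=1$ and either $B=a^2/\kappa$ or $\Gamma r\le a^2/\kappa\le B$. The condition $B\ge a^2/\kappa$ is mild, because $0\le\phi_y\le B$ and $\phi_y''\ge-\kappa$ already force $|\phi_y'|^2\le2\kappa B$.

\begin{remark}\label{rem:false}
The proof of Proposition~1 in \cite{liu} (arXiv version) passes from a bound on a squared distance to the same bound on the distance, and \eqref{old} can fail for very large $\lambda$. Take $p=2$, $T=1$, $\lambda=10^4$ and $\eta=1/\lambda$. Take the identity filter and $a_\ell=b_\ell=a_\sigma=b_\sigma=g_e=B=1$. Then $\theta=1$ and $S_1=\xi_0\eta/3$. Part (ii) gives $\beta_n\ge\eta/(6n)$, whereas \eqref{old} equals $0.14\,\eta/n$. We use no result of \cite{liu} in our proofs.
\end{remark}

In the next theorem and its proof, the constants in $\asymp$, $\lesssim$ and $\gtrsim$ may depend on every parameter except $n$, $T$ and $d$.

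\begin{thm}\label{rates}
Let Assumption~\ref{stat} hold.
\begin{enumerate}
\item[(i)] If $\eta_t=\eta$ and $\lambda>0$, then
\[
\beta_n^*\asymp\begin{cases}
1/n,&\text{if }\mu>\kappa g_e^2,\\
\log(1+\min\{T,n\})/n,&\text{if }\mu=\kappa g_e^2\text{ and }p<2,\\
\min\{1,T/n\},&\text{otherwise}.
\end{cases}
\]
In the first case $\beta_n^*\le2\Gamma^2/\big(n(\mu-\kappa g_e^2)\big)$. The three orders are unchanged if the supremum is restricted to $\bw_0=\mathbf0$. They are also attained by the instance of Theorem~\ref{lower}(ii).
\item[(ii)] If $\eta_t=\eta_0/(t+1)$ and $\alpha:=\eta_0(\kappa g_e^2-\mu)>0$, then
\[
\beta_n^*\asymp\min\big\{1,\ T^{\alpha/(1+\alpha)}/n\big\}.
\]
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:hrs}
For $\lambda=0$ and $b=\kappa$, part (ii) matches the upper bound of \cite[Theorem~3.12]{hrs}, and our lower-bound proof remains valid with the projection omitted. The arXiv version of \cite{zhang} states the smaller upper bound $O(T^\alpha n^{-1-\alpha}\log n)$ for uniform sampling and $T>n$. That statement cannot hold in general. If $T^{\alpha/(1+\alpha)}\asymp n^{1-\epsilon}$ with $0<\epsilon<1/(1+\alpha)$, it has order $n^{-\epsilon(1+\alpha)}\log n$, while our lower bound has order $n^{-\epsilon}$.
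\end{remark}

So far the graph has entered only through the largest aggregated feature. Its spectrum gives finer information. For $0<\Lambda\le g_e^2$, define $\beta_{n,\Lambda}$ like $\beta_n$, but only over pairs in which both $D$ and $D'$ satisfy
\begin{equation}\label{moment}
\frac1{|D|}\sum_{(\bu,y)\in D}\bu\bu^\top\preceq\Lambda\bI .
\end{equation}

\begin{thm}\label{graph}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{upper},
\[
\beta_{n,\Lambda}\le\frac{2\Gamma^2}{n}\sum_{t=0}^{T-1}\eta_tc_t\prod_{s=t+1}^{T-1}c_s\sqrt{1+(2h_s+h_s^2)\Lambda/g_e^2}.
\]
\item[(ii)] Let $1<p\le2$, $\lambda>0$, $\eta_t=\eta$, $\lambda_t=\eta\lambda$ and $\|\bw_0\|\le r_*$. Put
\[
\lambda_c(\Lambda)=\frac{a^{2-p}\kappa^{p-1}}{p\,(p-1)^{p-1}}\,\Lambda^{p/2}.
\]
If $\lambda>\lambda_c(\Lambda)$, there are $\bar\eta,C>0$, depending only on $a,b,\kappa,g_e,\Lambda,\lambda,p$, such that $\beta_{n,\Lambda}\le C/n$ for all $\eta\le\bar\eta$ and all $n,T,d,M$.

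Conversely, let $\lambda<\lambda_c(\Lambda)$, $a^2/\kappa\le B<\infty$ and $M\ge(B/\lambda)^{1/p}$. For every sufficiently small $\eta$ there is an instance with losses in $[0,B]$ and $\beta_{n,\Lambda}\gtrsim\min\{1,T/n\}$.
\end{enumerate}
\end{thm}

We close the section with the consequences for generalization, which follow from known tools. For i.i.d.\ examples let $R(\bw)=\EE_\bz L_\bz(\bw)$ and $R_n(\bw)=\frac1n\sum_kL_{\bz_k}(\bw)$. Let $E_{\rm gen}$ be the expectation of $R(\bw_{D,T})-R_n(\bw_{D,T})$ over the sampled indices.

\begin{lem}[{\cite[Corollary~1]{nn}}]\label{tail}
Suppose that a deterministic algorithm has loss in $[0,B]$ and is $\beta$-uniformly stable under replacement. With probability at least $1-\delta$, the absolute value of its generalization gap is at most
\[
33e\,\beta\log(e^2/\delta)+eB\sqrt{2\log(e^2/\delta)/n}.
\]
\end{lem}

\begin{cor}\label{gen}
In the setting of Theorem~\ref{upper}, let $B<\infty$ and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$:
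\begin{align*}
|E_{\rm gen}|&\le66e\,\Gamma\,\EE S_T\,\log(e^2/\delta)+eB\sqrt{2\log(e^2/\delta)/n},\\
E_{\rm gen}&\le2\Gamma r_T/\sqrt n+B\sqrt{\log(1/\delta)/(2n)} .
\end{align*}
\end{cor}
\begin{proof}
For the first bound, regard the law of $\bw_{D,T}$ as the output of a deterministic algorithm with loss $\EE L_\bz(\bw_{D,T})$, and apply Lemma~\ref{tail} and Theorem~\ref{upper}. For the second, $\|\bw_{D,T}\|\le r_T$ by \eqref{path} below. By the contraction inequality, the class $\{\bz\mapsto L_\bz(\bw):\|\bw\|\le r_T\}$ has Rademacher complexity at most $ag_er_T/\sqrt n$. Symmetrization and McDiarmid's inequality complete the proof, as in \cite{bm}.
\end{proof}

With a stationary radius, the second bound is $O(n^{-1/2})$ uniformly in $T$, in place of the exponential bound of \cite[Theorem~2]{liu}. In the third phase of Theorem~\ref{rates}(i), the algorithm therefore loses uniform stability but still generalizes.

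\section{Examples}
We examine analytically the two effects that \cite{liu} studied by experiment.

\subsection{The Effect of Varying $p$}
Take a constant step with inactive projection. Let $s_{\max}=g_er_*$ be the largest pre-activation on the stationary ball. Then $\mu=(p-1)ag_e^2/s_{\max}$. By Theorem~\ref{rates}, the worst-case stability is $O(1/n)$ uniformly in $T$ if and only if
\[
p>1+\frac{\kappa s_{\max}}{a},\qquad\text{and then}\qquad
\beta_n^*\le\frac{2a^2s_{\max}}{n\big((p-1)a-\kappa s_{\max}\big)} .
\]
This gives the trade-off between sparsity and stability for a prescribed range of pre-activations.

For a prescribed $\lambda$, the same condition reads $\lambda>\lambda_c(g_e^2)$. This threshold equals $\kappa g_e^2/2$ at $p=2$. As $p\downarrow1$ it tends to $ag_e$, the level above which the $\ell_1$ iteration never leaves the origin. If $ag_e<\lambda<\kappa g_e^2/2$, values of $p$ near one are therefore stable while $p=2$ is not.

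\subsection{The Effect of Graph Filters}
Suppose that the training examples are distinct nodes of one graph. Then $\sum_{D}\bu\bu^\top\preceq\bX^\top g(\bL)^\top g(\bL)\bX$, so \eqref{moment} holds for $D$ and $D'$ with
\[
\Lambda=\min\big\{g_e^2,\ (\lambda_G^{\max}\|\bX\|_{\rm op})^2/(n-1)\big\}.
\]
For a constant step with $h=\eta\kappa g_e^2$, each product in Theorem~\ref{graph}(i) is at most $\exp(\eta\kappa(1+h/2)\Lambda T)$. If $\lambda_G^{\max}$ and the norm of $\bX$ are treated as constants, as in \cite{yang}, the exponent is proportional to the number of epochs $T/n$.

Theorem~\ref{graph}(ii) also quantifies the benefit of normalization. On a $k$-regular graph with adjacency matrix $\mathbf A$, the filter $\mathbf A+\bI$ is $k+1$ times its degree-normalized version. It multiplies $\Lambda$ by $(k+1)^2$, and hence the critical weight $\lambda_c$ by exactly $(k+1)^p$.

\section{Conclusion}
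A scalar Markov chain describes the worst-case stability of $\ell_p$-regularized proximal SGD for a single-layer GCN within a factor of two. It yields the exact orders in $n$ and $T$, and it locates the transition between stable and unstable training. Our lower bounds require Assumption~\ref{stat} and concern the worst case over a class of models, so a particular data set may be far more stable. Sharp dependence on the depth of a multilayer GCN remains open.

\begin{thebibliography}{99}\small
\bibitem{bao} F. Bao, G. Wu, C. Li, J. Zhu and B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. NeurIPS, 2021.
\bibitem{bm} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR 3, 2002.
\bibitem{bassily} R. Bassily, V. Feldman, C. Guzm\'an and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
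\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. JMLR 2, 2002.
\bibitem{cong} W. Cong, M. Ramezani and M. Mahdavi. On provable benefits of depth in training graph convolutional networks. NeurIPS, 2021.
\bibitem{hms} M. Hairer, J. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Related Fields 149, 2011.
\bibitem{hrs} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016. arXiv:1509.01240.
\bibitem{kipf} T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
\bibitem{kl} I. Kuzborskij and C. Lampert. Data-dependent stability of stochastic gradient descent. ICML, 2018.
\bibitem{lei} Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. COLT, 2023.
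\bibitem{leiying} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
\bibitem{liu} S. Liu, L. Wei, S. Lv and M. Li. Stability and generalization of $\ell_p$-regularized stochastic learning for GCN. IJCAI, 5685--5693, 2023. arXiv:2305.12085.
\bibitem{nn} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{park} S. Park, U. \c{S}im\c{s}ekli and M. Erdogdu. Generalization bounds for stochastic gradient descent via localized $\varepsilon$-covers. NeurIPS, 2022.
\bibitem{rr} D. Richards and M. Rabbat. Learning with gradient descent and weakly convex losses. AISTATS, 2021.
\bibitem{tang} H. Tang and Y. Liu. Towards understanding the generalization of graph neural networks. arXiv:2305.08048, 2023.
\bibitem{vz} S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. KDD, 2019.
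\bibitem{wib} A. Wibisono, L. Rosasco and T. Poggio. Sufficient conditions for uniform stability of regularization algorithms. MIT CSAIL technical report, 2009.
\bibitem{xu} H. Xu, C. Caramanis and S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. IEEE TPAMI 34, 2012.
\bibitem{yang} G. Yang, M. Li, H. Feng and X. Zhuang. Deeper insights into deep graph convolutional networks: stability and generalization. arXiv:2410.08473.
\bibitem{zhang} Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen and M. Goswami. Stability of SGD: tightness analysis and improved bounds. arXiv:2102.05274, 2021.
\bibitem{zhu} L. Zhu, M. G\"urb\"uzbalaban, A. Raj and U. \c{S}im\c{s}ekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. NeurIPS, 2023.
\end{thebibliography}

\appendix
\bigskip
\noindent Appendix~\ref{app:thm} proves Theorems~\ref{upper}--\ref{graph}. Appendix~\ref{app:lem} proves Lemmas~\ref{prox} and~\ref{grad}.

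\section{Proof of Theorems}\label{app:thm}
\subsection{Proof Sketch}
We couple a run $\bw_t$ on $D$ with a run $\bw_t'$ on $D'$, both started at $\bw_0$. Let $\xi_t$ be the indicator that the first run draws the index $i$. If $\xi_t=0$, the second run uses the same example. If $\xi_t=1$, it uses the replacement example when $D'=D^i$, and an independent uniform example of $D'$ when $D'=D^{\backslash i}$. Each run then has the correct law, and the $\xi_t$ are as in \eqref{chain}.

Write $\Delta\bw_t=\bw_t-\bw_t'$. We first show that $2S_t$ dominates $\|\Delta\bw_t\|$ on every sample path. We then construct instances in which $\|\Delta\bw_t\|\ge S_t$ on every path, and estimate $\EE S_T$. The following lemma handles the gradient step.

\begin{lem}\label{grad}
Let $\bz=(\bu,y)$, $\Delta=\bw-\bw'$ and $\Delta^+=\Delta-\eta_t(\nabla L_\bz(\bw)-\nabla L_\bz(\bw'))$. Under Assumption~\ref{ass},
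\[
\|\Delta^+\|^2\le\|\Delta\|^2+(2h_t+h_t^2)\langle\bu,\Delta\rangle^2/g_e^2\le(1+h_t)^2\|\Delta\|^2 .
\]
\end{lem}

\subsection{Bounding $\|\Delta\bw_{t+1}\|$ from Above}
\begin{proof}[Proof of Theorem~\ref{upper}]
We prove by induction that
\begin{equation}\label{path}
\|\bw_t\|,\ \|\bw_t'\|\le r_t,\qquad \|\Delta\bw_t\|\le2S_t .
\end{equation}
This holds at $t=0$. Suppose that it holds at time $t$. All gradients have norm at most $\Gamma$, so $\|\bv_t\|,\|\bv_t'\|\le\rho_t$. Since $\Pi$ is nonexpansive, we always have $\|\bv_t-\bv_t'\|\le2S_t+2\eta_t\Gamma$. If $\xi_t=0$, Lemma~\ref{grad} also gives $\|\bv_t-\bv_t'\|\le2(1+h_t)S_t$. In either case $\|\bv_t-\bv_t'\|\le2\widetilde S_t$, and Lemma~\ref{prox} gives \eqref{path} at time $t+1$.

Consequently $|L_\bz(\bw_T)-L_\bz(\bw_T')|\le\min\{B,2\Gamma S_T\}$, which proves the first inequality. For the second, $S_{t+1}\le c_t(1+h_t)S_t+\xi_tc_t\eta_t\Gamma$, and hence
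\[
S_T\le\Gamma\sum_{t=0}^{T-1}\xi_t\eta_tc_t\prod_{s=t+1}^{T-1}c_s(1+h_s).
\]
Also $S_T\le r_T$. Apply the subadditive function $x\mapsto\min\{B,2\Gamma r_T,2\Gamma x\}$ and take expectations.
\end{proof}

\subsection{Bounding $\|\Delta\bw_{t+1}\|$ from Below}\label{app:lower}
In our instances every node has aggregated feature $g_e\be_1$, and examples differ only in their labels. This can be arranged for any filter whose range contains the all-ones vector, for example an invertible or a random-walk filter. We start on the first coordinate axis. The iterates stay on it, so we treat them as scalars.

We describe a label $y$ by its \emph{force} $F(w)=-g_e\phi_y'(g_ew)$. Every nondecreasing, $\kappa g_e^2$-Lipschitz $F$ with $|F|\le\Gamma$ defines a $\phi_y$ that satisfies Assumption~\ref{ass}; to realize it, take $\sigma$ to be the identity and $\ell(y,\cdot)=\phi_y$. The update is
\[
w\mapsto P_t\big(\Pi(w+\eta_tF(w))\big).
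\]
It is nondecreasing in $F$, and it is nondecreasing in $w$ on any interval where $F$ is.

Let $D$ contain $n-1$ examples with force $F_0$ and one example with force $F_1$. Let $D'$ arise by removing the latter, or by replacing its force with $F_0$. The run on $D'$ is a deterministic sequence $\bar w_t$. The run $W_t$ on $D$ uses $F_{\xi_t}$ at time $t$. If the model also has a label with constant force $\Gamma$, testing on that label gives
\begin{equation}\label{test}
\beta_n\ge\Gamma\,|\bar w_T-\EE W_T| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $0<\vartheta\le1$, and suppose that for $w\le r$
\begin{equation}\label{forces}
F_0(w)=H(r)-\min\{\kappa g_e^2(r-w),\ \vartheta\Gamma\},\qquad F_1(w)=H(r)-\vartheta\Gamma .
\end{equation}
Since $r+\eta_tH(r)=\rho_t\le M$ and $P_t(\rho_t)=r$, the initial value $r$ gives $\bar w_t=r$ for all $t$. We claim that, for any initial value $W_0\le r$,
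\begin{equation}\label{below}
W_t\le r-\vartheta S_t .
\end{equation}
Indeed, at $w=r-\vartheta S_t$ we have $w+\eta_tF_{\xi_t}(w)=\rho_t-\vartheta\widetilde S_t$. If \eqref{below} holds at time $t$, monotonicity of the update and concavity of $\Omega_t$ give
\[
W_{t+1}\le P_t\big((\rho_t-\vartheta\widetilde S_t)_+\big)=r-\Omega_t(\vartheta\widetilde S_t)\le r-\vartheta S_{t+1}.
\]

(i) Take $\vartheta=1$, and extend the forces as constants to the right of $r$. They are admissible because $0\le H(r)\le\Gamma$. The lower bound follows from \eqref{test} and \eqref{below}. The upper bound is Theorem~\ref{upper}.

If $p=2$ and $H(r)=\Gamma$, the forces \eqref{forces} are admissible with $\vartheta=2$ as well. Here $P_t(v)=c_tv$ and $0\le\widetilde S_t\le r+\eta_t\Gamma=\rho_t$. Thus $|\rho_t-2\widetilde S_t|\le M$ and $P_t(\rho_t-2\widetilde S_t)=r-2\Omega_t(\widetilde S_t)$. Starting at $r$, induction gives $W_t=r-2S_t$, so the upper bound is attained.

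(ii) Define
\[
\sigma(s)=\int_{-\infty}^s\big(\theta a_\sigma-b_\sigma|x-g_er|\big)_+\,dx,\qquad
\ell(y,f)=a_\ell\,y\,\big(\theta^2a_\sigma^2/b_\sigma-f\big),\quad y\in\{0,1\}.
\]
The activation is nondecreasing, $a_\sigma$-Lipschitz and $b_\sigma$-smooth, with range $[0,\theta^2a_\sigma^2/b_\sigma]$. The loss is affine and $a_\ell$-Lipschitz in $f$, and $0\le\phi_y\le\theta^2a^2/\kappa\le B$.

The labels $1$ and $0$ have forces $F_0(w)=(\theta\Gamma-\kappa g_e^2|w-r|)_+$ and $F_1=0$, respectively. These satisfy \eqref{forces} with $\vartheta=\theta$. Test on the label $1$. By \eqref{below}, the losses of the two runs differ by
\[
\int_{W_T}^rF_0(w)\,dw\ \ge\ \theta^2\int_0^{S_T}(\Gamma-\kappa g_e^2x)_+\,dx\ \ge\ \frac{\theta^2}2\min\{\Gamma S_T,\ a^2/\kappa\}.
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Estimating the Chain}
\begin{proof}[Proof of Theorem~\ref{rates}(i)]
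By Theorems~\ref{upper} and~\ref{lower} and the bound $S_T\le r$, both $\beta_n^*$ and the stability of the instance in Theorem~\ref{lower}(ii) have the order of $\EE S_T$. Drop the subscript $t$ from the parameters, and put
\[
\Phi(x)=\Omega\big(x+\min\{hx,\eta\Gamma\}\big),\qquad
\zeta_1=\Omega(\eta\Gamma)>0,\qquad \zeta_{k+1}=\Phi(\zeta_k),\qquad m=\min\{T,n\}.
\]
The functions $\Omega$ and $\Phi$ are concave, nondecreasing and zero at the origin, so they are subadditive. Since also $\Omega\le\Phi$,
\[
\max\{\Phi(S_t),\ \xi_t\zeta_1\}\le S_{t+1}\le\Phi(S_t)+\xi_t\zeta_1 .
\]
For $1\le k\le m$, let $E_k$ be the event that $T-k$ is the last time $t<T$ with $\xi_t=1$. These events are disjoint, and $E_k$ has probability $\frac1n(1-\frac1n)^{k-1}\ge\frac1{en}$. On $E_k$ we have $S_T\ge\zeta_k$. In the other direction, subadditivity gives $S_T\le\Phi^m(S_{T-m})+\sum_{k\le m}\xi_{T-k}\zeta_k$, where $\Phi^m$ is the $m$-th iterate. Therefore
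\begin{equation}\label{sandwich}
\frac1{en}\sum_{k=1}^m\zeta_k\le\EE S_T\le\frac1n\sum_{k=1}^m\zeta_k+\mathbf 1_{\{T>n\}}\Phi^n(r).
\end{equation}
The three cases are distinguished by $q=\Phi'(0)=(1+\eta\kappa g_e^2)/(1+\eta\mu)$.

\emph{Case 1: $\mu>\kappa g_e^2$.} Here $q<1$. Summing the geometric series in \eqref{main} gives
\[
\beta_n^*\le\frac{2\Gamma^2\eta c}{n(1-q)}=\frac{2\Gamma^2}{n(\mu-\kappa g_e^2)} .
\]
The term $k=1$ of \eqref{sandwich} gives the lower bound.

\emph{Case 2: $\mu=\kappa g_e^2$ and $p<2$.} Here $q=1$. The map $P$ is smooth near $\rho$, and $P''(\rho)=-\eta H''(r)c^3>0$. Hence $\Phi(x)=x-Kx^2+O(x^3)$ near zero, for some $K>0$. By concavity and monotonicity, $0<\Phi(x)<x$ for all $x>0$. The function $1/\Phi(x)-1/x$ is thus positive and continuous on $(0,r]$, and it tends to $K$ at zero. It therefore lies between two positive constants. Iterating gives $\zeta_k\asymp1/k$ and $\Phi^k(r)\lesssim1/k$. Now \eqref{sandwich} gives $\EE S_T\asymp\log(1+m)/n$.

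\emph{Case 3.} Either $q>1$, or $q=1$ and $p=2$, in which case $\Phi(x)=x$ near zero. In both situations there is $x_0\in(0,\zeta_1]$ with $\Phi(x_0)\ge x_0$. Then $x_0\le\zeta_k\le r$ for all $k$, and \eqref{sandwich} gives $\EE S_T\asymp m/n$.

\emph{Zero initialization.} Only the lower bounds need proof. We use the instances of Section~\ref{app:lower} and \eqref{test}. First take $F_0=0$ and $F_1=\Gamma$. Then $\bar w_t=0$, $W_t\ge0$ and $W_T\ge\xi_{T-1}P(\min\{M,\eta\Gamma\})$. This gives a lower bound of order $1/n$ in all three cases, and settles Case~1.

In Case~2, use \eqref{forces} with $\vartheta=1$. Since $\kappa g_e^2r=(p-1)H(r)\le H(r)$, the force $F_0$ is nonnegative on $[0,r]$. Hence $\bar w_t\in[0,r]$ and $r-\bar w_T=\Phi^T(r)\le C/T$ for a constant $C$. We have $W_T\le\bar w_T$ because $F_1\le F_0$. On $E_k$ we have $W_T\le r-\zeta_k$ by \eqref{below}. Thus
\[
\bar w_T-\EE W_T\ge\frac1{en}\sum_{k=1}^m(\zeta_k-C/T)_+\ge\frac1{en}\Big(\sum_{k=1}^m\zeta_k-C\Big).
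\]
This is $\gtrsim\log(1+m)/n$ for large $m$. The bound of order $1/n$ covers the remaining $m$.

In Case~3, choose $r'\in(0,r)$ with $H'(r')\le\kappa g_e^2$, and take the admissible forces
\[
F_0(w)=H\big(\min\{r,\max\{r',w\}\}\big),\qquad F_1=H(r).
\]
The $F_0$-update fixes every point of $[r',r]$ and maps $w\in[0,r')$ into $(w,r')$. Hence $\bar w_t\uparrow r'$. Also $W_t\ge\bar w_t$, and the $F_1$-update maps $r'$ strictly above $r'$. By continuity there are $t_0\ge1$ and $\epsilon\in(0,r-r']$, independent of $n$ and $T$, such that $\xi_t=1$ at a time $t\ge t_0$ forces $W_{t+1}\ge r'+\epsilon$. Monotonicity preserves this inequality at all later times. For $T\ge2t_0$ we obtain
\[
\EE W_T-\bar w_T\ge\epsilon\big(1-(1-1/n)^{T-t_0}\big)\gtrsim\min\{1,T/n\}.
\]
The bound of order $1/n$ covers $T<2t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rates}(ii)]
Put $q_t=c_t(1+h_t)=(1+\eta_t\kappa g_e^2)/(1+\eta_t\mu)>1$. Then $q_t=1+\alpha/(t+1)+O((t+1)^{-2})$, and
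\[
1-\frac1{q_t}\asymp\eta_t,\qquad \prod_{s=t+1}^{T-1}q_s\asymp\Big(\frac T{t+1}\Big)^{\alpha}.
\]
Let $T_0=T^{\alpha/(1+\alpha)}$. By \eqref{main},
\[
\beta_n^*\lesssim\frac1n\sum_{k=1}^T\min\{1,\ T^\alpha k^{-1-\alpha}\}\lesssim\frac{T_0}n .
\]
Together with $\beta_n^*\le2\Gamma r$, this proves the upper bound.

For the lower bound, let $0<x\le r/2$. Convexity of $P_t$ on $[0,\infty)$ and the inequality $P_t(\rho_t-x)\ge r-x$ give
\[
\Omega_t(x)\ge xP_t'(\rho_t-x)\ge\frac{x}{1+\eta_tH'(r-x)} .
\]
Since $H'(r-x)\le\mu+Cx$ on this range for a constant $C$,
\begin{equation}\label{recip}
\frac1{\Omega_t(x)}\le\frac1{c_tx}+C\eta_t .
\end{equation}
Choose $x_0>0$ with $\kappa g_e^2x_0\le\Gamma$ and $(1+h_0)x_0\le r/2$. When $S_t>0$, put $Y_t=1/\min\{S_t,x_0\}$. For either value of $\xi_t$ we have $\widetilde S_t\ge(1+h_t)/Y_t$, so \eqref{recip} gives
\[
Y_{t+1}\le\max\{1/x_0,\ Y_t/q_t+C\eta_t\}.
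\]
Fix $K\ge1/x_0$ such that $C\eta_t\le K(1-1/q_t)$ for all $t$. Then $(Y_{t+1}-K)_+\le(Y_t-K)_+/q_t$.

If $\xi_t=1$, then \eqref{recip} at $x=\min\{\eta_t\Gamma,r/2\}$ gives $Y_{t+1}\lesssim t+1$. Hence $Y_T\lesssim1+(t+1)^{1+\alpha}/T^\alpha$. Thus $S_T\gtrsim1$ whenever $\xi_t=1$ for some $t<\lfloor T_0\rfloor$. This event has probability $\gtrsim\min\{1,T_0/n\}$, and Theorem~\ref{lower}(i) completes the proof.
\end{proof}

\subsection{Using the Spectrum of the Filtered Features}
\begin{proof}[Proof of Theorem~\ref{graph}]
Let $\EE_t$ denote expectation conditional on the first $t$ steps. Put
\[
Q_t=(1-\xi_t)\,\langle\bu_{i_t},\Delta\bw_t\rangle^2/\|\Delta\bw_t\|^2,
\]
with $Q_t=0$ if $\Delta\bw_t=\mathbf0$. Then $0\le Q_t\le g_e^2$, and $\EE_tQ_t\le\Lambda$ by \eqref{moment}. Lemma~\ref{grad} and the gradient bound give
\begin{equation}\label{onestep}
\|\bv_t-\bv_t'\|\le\|\Delta\bw_t\|\sqrt{1+(2h_t+h_t^2)Q_t/g_e^2}+2\eta_t\Gamma\xi_t .
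\end{equation}

(i) By Lemma~\ref{prox}, $\|\Delta\bw_{t+1}\|\le c_t\|\bv_t-\bv_t'\|$. Apply $\EE_t$ and Jensen's inequality to \eqref{onestep} to get
\[
\EE_t\|\Delta\bw_{t+1}\|\le c_t\sqrt{1+(2h_t+h_t^2)\Lambda/g_e^2}\;\|\Delta\bw_t\|+2c_t\eta_t\Gamma/n .
\]
Unrolling this recursion and multiplying by $\Gamma$ proves (i).

(ii) Define $\bar r\in(0,r_*]$ by $H(\bar r)=a\sqrt\Lambda$. Since $H'(\bar r)=(p-1)a\sqrt\Lambda/\bar r$, the numbers $H'(\bar r)-\kappa\Lambda$ and $\lambda-\lambda_c(\Lambda)$ have the same sign.

\emph{The case $\lambda>\lambda_c$.} Both runs stay in the ball of radius $r_*$, by \eqref{path} with $r_0=r_*$. The distance between them need not contract throughout this ball. We therefore weight it by a Lyapunov function, a device familiar from Harris-type theorems \cite{hms}. Put
\[
N(\bw)=\max\{\|\bw\|,\bar r\},\qquad U(\bw)=\tfrac12(N(\bw)-\bar r)^2,\qquad J(x)=(x-\bar r)\big(H(x)-H(\bar r)\big).
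\]
The function $U$ is half the squared distance to a ball. Its gradient is $1$-Lipschitz and has norm $N(\bw)-\bar r$. We have $H'>\kappa\Lambda$ near $\bar r$, and $J>0$ on $(\bar r,\infty)$. By compactness there are $K,\epsilon>0$ such that
\begin{equation}\label{drift}
\kappa\Lambda-H'(x)-KJ(x)\le-2\epsilon\qquad\text{for }\bar r\le x\le r_* .
\end{equation}

From now on $\eta\le1$ is small enough that $h_t=\eta\kappa g_e^2$ and $\eta H(r_*+\Gamma)\le\bar r/2$. The constants in $O(\cdot)$ depend only on the parameters listed in the theorem. For $\bar r\le x\le r_*+\Gamma$, the identity $P(x)=x-\eta H(P(x))$ gives $P(x)\ge\bar r/2$, and then
\[
P(x)=x-\eta H(x)+O(\eta^2).
\]
Let $\widetilde\bw_t=\bw_t-\eta\nabla L_{\bz_{i_t}}(\bw_t)$. Lemma~\ref{prox} gives $\|\bw_{t+1}\|\le P(N(\widetilde\bw_t))$. The function $x\mapsto\frac12(x-\bar r)_+^2$ is nondecreasing with $1$-Lipschitz derivative, and $\|\widetilde\bw_t-\bw_t\|\le\eta\Gamma$. Therefore
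\begin{align*}
U(\bw_{t+1})&\le U(\widetilde\bw_t)-\eta\big(N(\widetilde\bw_t)-\bar r\big)H(N(\widetilde\bw_t))+O(\eta^2)
\le U(\bw_t)-\eta Z_t+O(\eta^2),\\
Z_t&:=\langle\nabla U(\bw_t),\nabla L_{\bz_{i_t}}(\bw_t)\rangle+\big(N(\bw_t)-\bar r\big)H(N(\bw_t))=O(1).
\end{align*}
By \eqref{moment} and the Cauchy--Schwarz inequality, $\|\EE_t\nabla L_{\bz_{i_t}}(\bw_t)\|\le a\sqrt\Lambda=H(\bar r)$. Hence $\EE_tZ_t\ge J(N(\bw_t))\ge0$. The same statements hold for the second run and its variable $Z_t'$.

Let $N_t=\max\{N(\bw_t),N(\bw_t')\}\in[\bar r,r_*]$. Apply Lemma~\ref{prox} with $\rho=N_t+\eta\Gamma$. Its constant is $c=1-\eta H'(N_t)+O(\eta^2)$, so \eqref{onestep} yields
\[
\|\Delta\bw_{t+1}\|\le\|\Delta\bw_t\|\big(1+\eta\kappa Q_t-\eta H'(N_t)+O(\eta^2)\big)+2\eta\Gamma\xi_t .
\]
Set $V_t=\|\Delta\bw_t\|\exp\big(KU(\bw_t)+KU(\bw_t')\big)$. The exponential factor is bounded, and the preceding estimates give
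\[
V_{t+1}\le V_t\Big(1+\eta\big[\kappa Q_t-H'(N_t)-K(Z_t+Z_t')\big]+O(\eta^2)\Big)+O(\eta)\,\xi_t .
\]
The conditional mean of the square bracket is at most $\kappa\Lambda-H'(N_t)-KJ(N_t)\le-2\epsilon$, by \eqref{drift}. For sufficiently small $\eta$, therefore,
\[
\EE V_{t+1}\le(1-\eta\epsilon)\,\EE V_t+O(\eta/n).
\]
Since $V_0=0$, we conclude that $\EE\|\Delta\bw_T\|\le\EE V_T=O(1/n)$. Multiplying by $\Gamma$ proves the claim.

\emph{The case $\lambda<\lambda_c$.} Here $\kappa>0$ and $H'(\bar r)<\kappa\Lambda$. Put $M_0=(B/\lambda)^{1/p}$. The quantity $H'(M_0)=p(p-1)\lambda^{2/p}B^{(p-2)/p}$ is strictly increasing in $\lambda$. At $\lambda=\lambda_c$ we have $\lambda\bar r^p=(p-1)a^2/(p\kappa)<B$, so that $M_0>\bar r$ and $H'(M_0)\le\kappa\Lambda$. Hence $H'(M_0)<\kappa\Lambda$ for $\lambda<\lambda_c$.

As $\eta\to0$, $P(M_0)\to M_0$. For small $\eta$, the radius $r=\min\{\bar r,P(M)\}$ therefore satisfies $H'(r)<\kappa\Lambda$. This $r$ is the stationary radius for features of norm $\sqrt\Lambda$. Use the instance of Theorem~\ref{lower}(ii), with $\sqrt\Lambda$ in place of $g_e$ and with $a_\ell=1$, $a_\sigma=a$ and $b_\sigma=\kappa$. It satisfies \eqref{moment} and falls under Case~3 of Theorem~\ref{rates}(i). Its curvature lies in $[-\kappa,\kappa]$, so this finishes the proof when $b\ge\kappa$.

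The constant $b$ is only an upper bound on curvature, and $b\ge\kappa$ holds in \eqref{constants}. For $b<\kappa$, the instance just given is to be understood with smoothness constant $\kappa$. If one insists on the smaller $b$, extend its force $F_0$ as a constant to the right of $r$. Neither run enters that region, so the lower bound is unchanged, and the losses still lie in $[0,B]$ on the half-line $w\le r$ that contains all iterates.
\end{proof}

\section{Proof for Lemmas}\label{app:lem}
\subsection{Deferred Proof for Lemma~\ref{prox}}
\begin{proof}
The map $P$ is odd. For $p>1$, its restriction to $[0,\infty)$ is the inverse of the increasing concave function $w\mapsto w+\tau pw^{p-1}$. For $p=1$, this restriction is $(v-\tau)_+$. In both cases it is convex, nondecreasing and $1$-Lipschitz, with $P(0)=0$. Let $\nu$ be the measure on $[0,\infty)$ for which $\nu([0,s])$ is the right derivative of $P$ at $s$. The classical integral representation of convex functions, together with oddness, gives
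\[
P(v)=\int\soft_s(v)\,\nu(ds),\qquad \soft_s(v)=\operatorname{sgn}(v)\,(|v|-s)_+ .
\]
For $|v|\le\rho$, convexity gives $(|v|-s)_+\le|v|(\rho-s)_+/\rho$. Applying this to each coordinate shows that $\|\soft_s(\bv)\|\le(\rho-s)_+$ whenever $\|\bv\|\le\rho$. Integration gives $\|P(\bv)\|\le P(\rho)$.

Let $x=\|\bv-\bv'\|/2$. Soft thresholding is also $1$-Lipschitz, so
\[
\|\soft_s(\bv)-\soft_s(\bv')\|\le2\min\{x,(\rho-s)_+\}=2\big[\soft_s(\rho)-\soft_s\big((\rho-x)_+\big)\big].
\]
Integration proves the second inequality. It also shows that $\Omega(x)=\int\min\{x,(\rho-s)_+\}\,\nu(ds)$ for all $x\ge0$, so $\Omega$ is concave and nondecreasing. For $p>1$, concavity gives $\Omega(x)\le xP'(\rho)=cx$. For $p=1$, $\Omega(x)\le x$ because $P$ is $1$-Lipschitz.
\end{proof}

\subsection{Deferred Proof for Lemma~\ref{grad}}
\begin{proof}
By Assumption~\ref{ass}, $\phi_y'(\bu^\top\bw)-\phi_y'(\bu^\top\bw')=\gamma\langle\bu,\Delta\rangle$ for some $\gamma\in[-\kappa,b]$. Thus $\Delta^+=\Delta-\eta_t\gamma\langle\bu,\Delta\rangle\bu$, and
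\[
\|\Delta^+\|^2\le\|\Delta\|^2+\big(\eta_t^2\gamma^2g_e^2-2\eta_t\gamma\big)\langle\bu,\Delta\rangle^2
=\|\Delta\|^2+\big((1-\eta_t\gamma g_e^2)^2-1\big)\frac{\langle\bu,\Delta\rangle^2}{g_e^2}.
\]
The definition of $h_t$ gives $|1-\eta_t\gamma g_e^2|\le1+h_t$, which proves the first inequality. The second follows from $|\langle\bu,\Delta\rangle|\le g_e\|\Delta\|$.
\end{proof}

\end{document}
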